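# Small Vertex Cuts of Density-Based Clusters in the Plane: All Pairs and All Radii in a Constant Number of MapReduce Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A DBSCAN cluster can be held together by a single point. We ask for the smallest radius at which two points can no longer be separated by removing $k$ other vertices from the disk graph of the core points.

We answer this exactly, for all pairs at once, for $n$ distinct points in the plane with $O(\log n)$-bit integer coordinates. The algorithm takes $O(1)$ MapReduce rounds with memory $O(n^\delta)$ per machine, for any fixed $\delta\in(0,1)$. It requires that $k$ and the density threshold $f$ be at most $n^\gamma$, where $\gamma>0$ depends on $\delta$. The total memory is $n^{1+\epsilon}(k+f+\log n)^{O(1)}$ for any fixed $\epsilon>0$, and the factor $n^\epsilon$ disappears for a single radius. No assumption is made on the number, shape or diameter of the clusters.

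**Keywords:** Massively parallel algorithms, unit disk graph, vertex connectivity, vertex sparsifiers, clustering.

## 1. Introduction

DBSCAN [2] forms clusters by linking nearby points of high density. A thin chain of such points is enough to merge two large groups, and a classical remedy is to require more than simple connectivity [3]. Aghamolaei and Ghodsi [1] brought this idea to MapReduce by asking for the biconnected components of DBSCAN clusters. They also list parameter setting among the problems surrounding DBSCAN.

Biconnectivity guards against one bad point at one radius. We ask whether a constant number of rounds can handle many bad points and every radius. In the plane it can, and the number of rounds does not depend on the number of bad points, up to a small power of $n$.

### 1.1. Problem Definition

Let $P$ be a set of $n$ distinct points in the plane with integer coordinates of $O(\log n)$ bits, and let $f\ge0$ be an integer. A point is *core* at radius $r$ if at least $f$ other points lie within distance $r$ of it. The graph $G_r$ has vertex set $P$ and joins two core points if their distance is at most $r$. Its components on the core points are the DBSCAN clusters without their border points. For $f=0$ it is a unit disk graph. The *weight* of a pair is the least $r$ at which it is an edge, known as its mutual reachability distance [4].

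Two distinct vertices are *$k$-inseparable* if they are connected after the removal of any set of at most $k$ other vertices. By Menger's theorem, this means that they are adjacent or joined by $k+1$ internally disjoint paths. We study three problems.

- **Fixed-Radius Inseparability:** Given $r$ and $k$, assign short labels to the points so that the labels of any two points determine whether they are $k$-inseparable in $G_r$.
- **Biconnected Components:** Given $r$, list the vertex sets of the biconnected components of $G_r$.
- **Inseparability Hierarchy:** Given $k$, represent all the values $r_k(u,v)$, the least $r$ for which $u$ and $v$ are $k$-inseparable in $G_r$.

These definitions do not recompute core status after a removal, but they give a sufficient condition for that setting too. Suppose $u,v$ are $k$-inseparable for threshold $f+k$. If any $k$ other data points are deleted and DBSCAN is rerun with threshold $f$, then $u,v$ share a cluster, because every surviving core point keeps $f$ neighbors.

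### 1.2. Literature Review

**1.2.1. Geometric Graphs in MapReduce.** The constant-round biconnectivity result of [1, Theorem 3.9] is stated for an enlarged radius and memory $\Omega(\sqrt n)$. It assumes that the clusters consist of sublinearly many convex pieces of constant diameter. Gan, Wirth and Zhang [7] compute approximate DBSCAN in fixed dimension in $O(1)$ rounds, with memory above $n^{4/5}$.

The closest general result is by Chang and Zheng [6], who improved on Holm and Tětek [5]. With memory $n^\delta$ and $O(1)$ rounds, they solve connectivity for embedded planar graphs and approximate global and single-pair minimum edge cuts. They also compute the Euclidean minimum spanning tree (EMST) in the plane, which represents our hierarchy for $k=f=0$.

**1.2.2. Vertex Connectivity.** For general graphs, Andoni, Stein and Zhong [8] compute biconnected components in a number of rounds roughly logarithmic in the diameter and in a related cycle-length parameter. The vertex connectivity of a planar graph can be found in $O(\log^2 n)$ depth on a PRAM [9]. We know of no earlier constant-round algorithm with memory $n^\delta$ for the vertex cuts of arbitrary unit disk graphs, even for $k=1$ and one radius.

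**1.2.3. Borrowed Techniques.** We use the cut sparsifiers of Jiang, Huang, Saranurak and Zhang [11], which extend those of Chalermsook et al. [10] to hypergraphs. Our nested recursion, with sparsifiers for the inside and the outside of a piece, follows [6]. Contracting subtrees before finding a separator is due to Frederickson [12], and we choose the subtrees as in [13]. Recursion over time with compressed graphs appears in [14, 10]. Protecting the members of a small family of vertex sets is the idea of Chuzhoy and Khanna [15], used for labels in [16]. A similar family is used for fault-tolerant spanners in [17].

### 1.3. Hardness of Vertex Connectivity in MapReduce

Under the one-cycle versus two-cycles conjecture, testing biconnectivity of a general graph takes $\Omega(\log n)$ rounds even if its diameter is constant [8]. So geometry has to be used.

Algorithms for planar graphs do not apply directly. Disk graphs can be dense, and their usual planar subgraphs do not preserve vertex cuts. For example, the Delaunay graph of collinear points is a path even when their disk graph is complete. Moreover, there can be $\Theta(n^2)$ distinct graphs $G_r$, so they cannot be processed one by one.

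### 1.4. Contributions

Put $\Lambda=k+f+\log n$. For every $\delta\in(0,1)$ there is a $\gamma>0$ such that, for $k,f\le n^\gamma$, the following take $O(1)$ rounds with memory $O(n^\delta)$ per machine.

- **Fixed-Radius Inseparability:** We compute labels of $\Lambda^{O(1)}$ words with total memory $n\Lambda^{O(1)}$ (Theorem 3.10).
- **Biconnected Components:** We list them exactly within the same bounds, without the assumptions of [1] on the clusters (Theorem 3.10).
- **Inseparability Hierarchy:** We compute $\Lambda^{O(1)}$ weighted trees on subsets of $P$ such that $r_k(u,v)$ is the largest weight on a $u$–$v$ path in any of them. The total memory is $n^{1+\epsilon}\Lambda^{O(1)}$ for any fixed $\epsilon>0$ (Theorem 3.11).

## 2. Preliminaries

### 2.1. Some Tools from Graph Theory

**Fact 2.1** (Lipton and Tarjan [18]). *In a planar graph on $M$ vertices, one can find in polynomial time $O(M/\sqrt t)$ vertices whose removal leaves components with at most $t$ vertices.*

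A two-coloring *splits* a set if the set contains both colors.

**Fact 2.2** ([11, Theorems 4.1 and 1.1]). *Let $T$ be a set of vertices of a hypergraph and let $c\ge1$. There is a set $Z$ of $O(|T|c^3)$ hyperedges such that contracting all other hyperedges preserves $\min\{c,\operatorname{mincut}(T_1,T_2)\}$ for all disjoint $T_1,T_2\subseteq T$. With an extra factor $O(\log^{1.5}(|T|c))$ in its size, $Z$ can be found in polynomial time.*

We take $c=k+1$. Then any coloring that splits $j\le k$ hyperedges agrees on $T$ with a coloring that splits at most $j$ hyperedges, all in $Z$.

**Lemma 2.3.** *There is an explicit family $\mathcal Q$ of $(k+\log n)^{O(1)}$ subsets of $P$ such that, for all $S\subseteq P$ with $|S|\le k$ and all $u,v\notin S$, some $Q\in\mathcal Q$ contains $u,v$ and avoids $S$.*

*Proof.* Number the points $1,\dots,n$. For each of the first $2k\lceil\log_2n\rceil+1$ primes $p$ and all residues $a,b$, take the set of points congruent to $a$ or $b$ modulo $p$. The product $\prod_{s\in S}|s-u||s-v|$ is positive and at most $n^{2k}$, so one of these primes does not divide it. For that prime take $a\equiv u$ and $b\equiv v$. □

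### 2.2. The Model

We use the massively parallel computation (MPC) model. Each machine stores, sends and receives $O(n^\delta)$ words per round. Sorting, prefix sums and broadcasting take $O(1)$ rounds with linear total memory [19]. Independent instances run in parallel, and small instances share machines.

**Fact 2.4** ([6, Corollary 1.3]). *For every fixed $\delta>0$, an EMST of $n$ points in the plane can be computed in $O(1)$ rounds with total memory $O(n)$.*

Randomness can enter only through the algorithms of Facts 2.2 and 2.4, and our results hold with high probability. Local computations take polynomial time.

Let $B=\lceil n^\beta\rceil$, where $\beta=\beta(\delta)>0$ is so small that our local routines fit in one machine on inputs of $O(B^9)$ words. We assume that $n$ is large. Hidden constants depend only on $\delta$ and $\epsilon$.

### 2.3. Traversals

A *traversal* of a connected graph is an Euler tour of a spanning tree, stored with the position of every item. It lists each tree edge once in each direction, and each vertex at one of its visits. Subtree sizes follow from it by prefix sums. The next lemma is standard; see [20].

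**Lemma 2.5.** *The traversals of a forest can be updated under $O(B^7)$ edge deletions and insertions that keep it a forest, in $O(1)$ rounds with linear total memory.*

*Proof.* One update cuts the tours at $O(1)$ positions and rearranges the resulting intervals. A single machine collects the positions of all affected edges and endpoints and simulates the updates on intervals. It then broadcasts the new tour and offset of each interval. □

## 3. An Algorithm for Vertex Connectivity of Clusters in MPC

Although $G_r$ is not planar, after removing redundant points it is the intersection graph of small connected regions of a planar graph. A vertex cut then becomes a two-coloring that splits few regions. Sections 3.1 to 3.4 solve this coloring problem. Like [1, Section 3.2], they work from a traversal, and they never compute a drawing. Sections 3.5 and 3.6 give the geometric reduction, and Section 3.7 proves the main theorems.

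### 3.1. Networks and Their Sparsifiers

A *network* consists of a connected planar multigraph $H=(V,E)$, a set of *rigid* edges, and a multiset of *regions*. A region is a vertex set that induces a connected subgraph. A network is always stored with a traversal. It is *$\rho$-bounded* if all degrees and region sizes are at most $\rho$ and each vertex lies in at most $\rho$ regions.

In Sections 3.1 to 3.4, networks are $\rho$-bounded, $N=|V|\le n^2$, and $k+1,\rho\le B^{1/10}$.

A *cut* is a two-coloring of $V$ that splits no rigid edge. Its *cost* is the number of regions it splits, and it is *cheap* if its cost is at most $k$. Two vertices are in the same *class* if every cheap cut gives them the same color.

Let $T\subseteq V$ be a nonempty set of *terminals*. A network $\mathcal N'$ on $H'=(V',E')$ is a *$T$-sparsifier* of $\mathcal N$ if:

- **(S0)** $H'$ contains $H[T]$ and arises from a subgraph of $H$ by suppressing nonterminal vertices of degree two. Its regions are among those of $\mathcal N$.
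- **(S1)** Every cheap cut of $\mathcal N$ agrees on $T$ with a cut of $\mathcal N'$ of no greater cost.
- **(S2)** There is a map $\varphi:V\to V'$ fixing $T$ such that, for every cut $\chi$ of $\mathcal N'$, the coloring $\chi\circ\varphi$ is a cut of $\mathcal N$ of no greater cost.

A sparsifier is again $\rho$-bounded and has the same classes on $T$. The definition is transitive and remains true if $T$ is made smaller. The map $\varphi$ is needed only in proofs.

**Lemma 3.1.** *If $N\le B^8$, one machine can find a $T$-sparsifier with at most $\lambda|T|$ vertices, where $\lambda=O(\rho(k+1)^3\log^2n)$.*

*Proof.* Apply Fact 2.2 to the hypergraph of regions with the rigid edges contracted, obtaining $Z$. Let $F$ consist of the rigid edges and all edges induced by regions outside $Z$. Let $W$ be the union of $T$ and the regions in $Z$.

Choose a spanning tree of $H$ that contains a spanning forest of $(V,F)$. Take its minimal subtree containing $W$, add $H[W]$, and suppress the degree-two vertices outside $W$. Call the result $H'$. An edge of $H'$ is rigid if the edge or path that it represents lies in $F$. The regions are those of $Z$. Then (S0) holds and $|V'|\le2|W|\le\lambda|T|$.

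By Fact 2.2, a cheap cut agrees on $T$ with a cut of no greater cost that splits only regions of $Z$. That cut splits no edge of $F$, so its restriction to $V'$ proves (S1).

For (S2), let $\varphi$ fix $W$. Map any other vertex to a vertex of $W$ in its component of $(V,F)$, or to one fixed terminal if there is none. By the choice of the tree, vertices of $W$ in one component of $(V,F)$ are joined by rigid edges in $H'$. Hence $\chi\circ\varphi$ is constant on each such component. It therefore splits no rigid edge and no region outside $Z$, and it equals $\chi$ on the regions of $Z$. □

Suppose $V$ is partitioned into connected *parts* $V_i$. Let $\mathcal N_i$ be the network on $H[V_i]$ with the rigid edges and regions contained in $V_i$. An edge or region is *crossing* if it lies in no single part. The *boundary* $X$ is the set of all vertices of crossing edges and crossing regions.

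**Lemma 3.2.** *Replace some of the networks $\mathcal N_i$ by $T_i$-sparsifiers, where $T_i\supseteq X\cap V_i$, and keep all crossing edges and regions. The result is a sparsifier of $\mathcal N$ whose terminals are the vertices of these $T_i$ and of the unreplaced parts.*

*Proof.* Deleted and suppressed vertices meet no crossing edge. The graph $H[X]$ survives, so crossing regions stay connected. This gives (S0). The cost of a cut is the sum of its costs in the parts plus a term that depends only on the colors of $X$. Crossing rigid edges also involve only $X$. Hence (S1) and (S2) can be applied in each part separately. □

### 3.2. Sparsifying a Network Given a Traversal

We break the spanning tree into few subtrees and contract them. The contracted graph fits in one machine, where we find a separator.

**Lemma 3.3.** *If $N>B^8$, then in $O(1)$ rounds and total memory $O(\rho N)$ we can partition $V$ into $O(B^7)$ connected parts, each with a traversal and at most $N/B$ vertices, so that $|X|\le N/B^2$.*

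*Proof.* Root the spanning tree and let $s(v)$ be the size of the subtree of $v$. Put $p=\lfloor N/B^6\rfloor$ and $\ell(v)=\lfloor s(v)/p\rfloor$. Call $v$ *critical* if $\ell(v)\ge1$ and $\ell(v)>\ell(c)$ for every child $c$.

The numbers $e(v)=\ell(v)-\sum_c\ell(c)$ are nonnegative and sum to at most $N/p$. The vertices with $\ell\ge1$ form a subtree whose leaves have $e\ge1$. A critical vertex has $e\ge1$ or has two children in this subtree. So at most $2N/p$ vertices are critical.

Delete the tree edges at critical vertices. This leaves $O(\rho B^6)$ subtrees, which we call *clumps*. Each has at most $p$ vertices. This is clear if its top vertex $v$ is critical or has $\ell(v)=0$. Otherwise, descend from $v$ through children with the same value of $\ell$ until a critical vertex $w$ is reached. The clump then has at most $s(v)-s(w)<p$ vertices.

Identify the clumps by Lemma 2.5, contract them, and discard loops and parallel edges. The resulting planar graph is sent to one machine. Fact 2.1 with $t=B^5$ removes clumps containing $O(\rho N/B^{5/2})$ vertices of $H$ in total. The parts are the removed clumps and the remaining components. Each has at most $B^5p\le N/B$ vertices, and Lemma 2.5 links its clumps into one traversal.

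Every crossing edge meets a removed clump. So does every crossing region, since it is connected. Hence $|X|=O(\rho^3N/B^{5/2})\le N/B^2$. □

**Algorithm 1** Sparsifier of a Network

```
Input: a network, a nonempty terminal set T
Output: a T-sparsifier
1: if N ≤ B^8 then return the sparsifier of Lemma 3.1.
2: Compute the parts V_i and the boundary X by Lemma 3.3.
3: for each part in parallel do
4:     Recursively sparsify it with terminals (T ∪ X) ∩ V_i.
5: Assemble the results as in Lemma 3.2 and link their traversals.
6: if |T| ≥ |X| then return the assembled network.
7: Recursively sparsify the assembled network with terminals T.
```

**Theorem 3.4.** *Algorithm 1 returns a $T$-sparsifier with $O(\lambda|T|)$ vertices in $O(1)$ rounds and total memory $O(\rho N)$.*

*Proof.* Each part meets $X$ because $H$ is connected, so all terminal sets are nonempty. The output is a sparsifier by Lemma 3.2 and transitivity. In Line 5, one machine chooses a spanning tree of the adjacency graph of the parts, and Lemma 2.5 performs the links.

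We show by induction on $d$ that if $N\le B^{8+d}$, the output has at most $2^d\lambda|T|$ vertices. Only $d\le2/\beta$ is needed, so $2^d\lambda\le B$. The case $d=0$ is Lemma 3.1. For $d>0$, the assembled network has at most $2^{d-1}\lambda(|T|+|X|)$ vertices. This suffices if $|T|\ge|X|$. Otherwise it has at most $2^d\lambda N/B^2\le N/B$ vertices, and the induction hypothesis applies to Line 7.

The round counts satisfy $t_d\le2t_{d-1}+O(1)$, so they are constant. Parts are disjoint, sparsifying adds no vertices, and the depth is constant. This gives the memory bound. □

### 3.3. Computing All Classes

We solve each group of parts together with a sparsified copy of everything else. Classes that extend beyond their group are matched in the fully sparsified network.

**Algorithm 2** Classes of a Network

```
Input: a network
Output: a label for each vertex that identifies its class
1: if N ≤ B^8 then solve the problem on one machine by minimum cuts.
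2: Apply Lemma 3.3 and sparsify each part with terminals X ∩ V_i.
3: Pack the parts into at most B+1 groups W_j, each of size ≤ 2N/B.
4: M_0 = the network with every part sparsified.
5: M_j = the network with every part outside W_j sparsified.
6: Recursively solve M_0 and all M_j in parallel.
7: for each j and each u in W_j in parallel do
8:     if the class of u in M_j contains a vertex x outside W_j then
9:         Label u by (0, class of x in M_0).
10:    else label u by (j, class of u in M_j).
```

**Theorem 3.5.** *Algorithm 2 computes the classes in $O(1)$ rounds and total memory $O(\rho N)$.*

*Proof.* Call a vertex $x$ as in Line 8 an *anchor* of $u$. By Lemma 3.2, $M_j$ and $\mathcal N$ have the same classes on $W_j$. The same lemma, applied to $M_j$, shows that $M_j$ and $M_0$ have the same classes outside $W_j$. So a label does not depend on the choice of anchor.

Suppose $u\in W_j$ and $v\in W_l$ are in the same class of $\mathcal N$. If $j=l$, they share a class of $M_j$ and get the same label. Let $j\ne l$, and let $\varphi$ combine the maps (S2) of all parts. A cheap cut $\chi$ of $M_j$ yields a cheap cut of $\mathcal N$ that equals $\chi$ on $W_j$ and $\chi\circ\varphi$ elsewhere. Hence $\chi(u)=\chi(\varphi(v))$, so $\varphi(v)$ is an anchor of $u$. Symmetrically, $\varphi(u)$ is an anchor of $v$. Lifting cheap cuts of $M_0$ through $\varphi$ shows that these two anchors share a class of $M_0$. So the labels agree.

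Conversely, suppose the labels agree. If they come from Line 10, then $u,v$ lie in $W_j$ and share a class of $M_j$, hence of $\mathcal N$. Otherwise they have anchors $x,y$ in one class of $M_0$. Let $\chi$ be a cheap cut of $\mathcal N$, and fix one replacement (S1) for its restriction to each part. These replacements give cheap cuts $\chi_0,\chi_j,\chi_l$ of $M_0,M_j,M_l$, and
$$\chi(u)=\chi_j(u)=\chi_j(x)=\chi_0(x)=\chi_0(y)=\chi_l(y)=\chi_l(v)=\chi(v).$$
So $u,v$ are in the same class.

By Theorem 3.4, $M_0$ has $O(\lambda N/B^2)\le N/B$ vertices. Each $M_j$ has at most $3N/B$, and their traversals come from Lemma 2.5. The recursion therefore has constant depth, and the total size grows by a constant factor per level. The labels are assigned and renamed by sorting. □

### 3.4. Growing Networks

In a *growing network*, each region is present during an interval of the times $0,\dots,t$, where $t\le n^2$. We require three things:

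- All regions together satisfy the $\rho$-bounds.
- At most $\rho$ regions appear or disappear in one step.
- Classes only merge as time passes.

Let $U$ be a set of vertices in distinct classes at the initial time. A *merge forest* is a forest on $U$ with times on its edges such that, for every $\tau$, the edges of time at most $\tau$ connect exactly the pairs that share a class at time $\tau$.

One step can merge many classes, so we charge the size of a subproblem to its merges as well as to its length. Put $D=\lceil n^\epsilon\rceil$.

**Algorithm 3** Merge Forest

```
Input: a growing network, a time interval [a,b], a set U
Output: a merge forest for [a,b]
1: if U is empty or a = b then stop.
2: T = U together with all regions that change status during [a,b].
3: Sparsify the network of regions present throughout [a,b], with
   terminals T. Put back the regions that change status.
4: Choose evenly spaced integer times a = τ_0 < ... < τ_q = b,
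   where q = min(D, b-a).
5: Compute the classes at all these times and restrict them to U.
6: for j = 1,...,q in parallel do
7:     U_j = one vertex from each class at time τ_(j-1) that has
       merged with another by time τ_j.
8:     if τ_j = τ_(j-1) + 1 then
9:         In each class at time τ_j, join the vertices of U_j by a
           star with time τ_j.
10:    else recurse on [τ_(j-1), τ_j] and U_j, using a copy of the
       network from Line 3.
```

**Theorem 3.6.** *Algorithm 3 computes a merge forest in $O(1)$ rounds and total memory $O(\rho N+D\lambda\rho(|U|+\rho^2t))$.*

*Proof.* The changing regions lie inside $T$, and $H[T]$ is retained. So at every time in $[a,b]$, Line 3 gives a $T$-sparsifier and preserves the classes on $U$.

Inductively, the edges from the first $j-1$ subintervals span the classes at time $\tau_{j-1}$. Every such class that merges during the next subinterval has exactly one representative in $U_j$. Adding a merge forest of $U_j$ therefore gives a forest with the correct components up to time $\tau_j$.

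A class at time $\tau_j$ formed from $g\ge2$ earlier classes contributes $g\le2(g-1)$ vertices to $U_j$, and lowers the number of classes by $g-1$. Hence $\sum_j|U_j|\le2|U|$. Also $|T|\le|U|+\rho^2(b-a)$, and the recursion depth is $O(1/\epsilon)$. So the sparsified networks on any level have $O(\lambda(|U|+\rho^2t))$ vertices in total. Each is copied $O(D)$ times. Theorems 3.4 and 3.5 give the stated bounds. □

### 3.5. A Kernel with Few Points per Cell

Fix a power of two $R$, and consider the radii $r\in[R,2R]$. Use a uniform grid of side $R/2$. A cell and its points are *heavy* if the cell has more than $f+k$ points, and *light* otherwise. The points of a heavy cell are core and form a clique in $G_r$. Two cells are *close* if their distance is at most $2R$. Each cell is close to $O(1)$ cells.

**Algorithm 4** Kernel for One Scale

```
Input: P, R, k, f
Output: sets K_0 ⊆ K ⊆ P and a map h from P to K
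1: Put all light points, and k+1 points of each heavy cell, in K_0.
2: for each light point x and each close heavy cell in parallel do
3:     Add to K_0 the k+1 points of that cell nearest to x.
4: for each set Q of Lemma 2.3 in parallel do
5:     Compute an EMST of the heavy points of Q.
6:     For each pair of distinct close cells joined by a tree edge,
       add to K_0 the endpoints of a shortest such edge.
7: In each cell with points outside K_0, choose one as its hub.
8: K = K_0 together with the hubs.
9: h(x) = x for x in K_0. Otherwise h(x) is the hub of the cell of x.
```

Each cell contains $\Lambda^{O(1)}$ points of $K$. There are $O(n\Lambda)$ pairs consisting of a light point and a point in a close cell. Sorting them implements Line 3. It also finds the radius at which each light point becomes core, if that radius is at most $2R$. With Fact 2.4, the algorithm takes $O(1)$ rounds and total memory $n\Lambda^{O(1)}$. Within the same bounds we obtain the edges of $G_{2R}[K]$ and all their weights that exceed $R$.

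**Lemma 3.7.** *Let $r\in[R,2R]$, let $S\subseteq P$ with $|S|\le k$, and put $S_0=S\cap K_0$. Points $u,v\notin S$ are connected in $G_r-S$ if and only if $h(u),h(v)$ are connected in $G_r[K]-S_0$. Moreover, no hub is a cut vertex of $G_r[K]$.*

*Proof.* Define the *home* of a light point $x\notin S_0$ to be $\{x\}$. The home of a heavy point is the set of points of $K_0\setminus S_0$ in its cell, which is a nonempty clique. Each point outside $S_0$ lies in its home or is adjacent to it, and $x$ and $h(x)$ have the same home.

We claim that for every edge $xy$ of $G_r-S$, the homes of $x$ and $y$ are connected in $G_r[K_0]-S_0$.

- If both points are light, the edge itself is present.
- Suppose $x$ is light and $y$ is heavy. Either Line 3 selects $y$ for $x$, or it selects $k+1$ points of that cell that are at least as near to $x$. One of those survives.
- Suppose both are heavy. Choose $Q\in\mathcal Q$ that contains $x,y$ and avoids $S$. The EMST path from $x$ to $y$ has edges of length at most $|xy|\le r$. Whenever it changes cells, the edge selected in Line 6 joins the two corresponding homes.

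So $u,v$ are connected in $G_r-S$ exactly when their homes are connected in $G_r[K_0]-S_0$. Applying the claim with $S_0$ in place of $S$ gives the same criterion for $h(u),h(v)$ in $G_r[K]-S_0$. Finally, for $S=\emptyset$ the claim shows that connected points of $K$ are joined by a path with no hub in its interior. □

### 3.6. From the Kernel to a Planar Network

Split each edge of $G_{2R}[K]$ at its midpoint into two *half-edges*, one belonging to each endpoint. Their arrangement need not be connected, so we add grid lines and a path through the cells. This also lets us find a traversal by sorting.

**Lemma 3.8.** *If $k,f\le n^\gamma$ for a sufficiently small $\gamma$, then in $O(1)$ rounds and total memory $n\Lambda^{O(1)}$ we can build a connected planar graph $H$ with a traversal, and regions $A_v(r)$ for $v\in K$ and $r\in[R,2R]$, such that:*

1. *$A_v(r)$ contains a private vertex $\hat v$, and it grows as $v$ gains edges in $G_r[K]$;*
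2. *for $u\ne v$, the regions $A_u(r)$ and $A_v(r)$ intersect exactly when $uv$ is an edge of $G_r[K]$;*
3. *$H$ has $n\Lambda^{O(1)}$ vertices, and is $\Lambda^{O(1)}$-bounded even with all versions of all regions included.*

*Proof.* Call a closed grid square *used* if it meets a half-edge or contains a point of $K$. There are $O(n)$ used squares, and each meets $\Lambda^{O(1)}$ half-edges.

For each used square, one machine builds the arrangement of its sides, the half-edges clipped to it, and the vertical chords through its points of $K$. The vertices are all segment endpoints, all crossings, and these points of $K$. A half-edge clipped to a single point also gives a vertex. The arrangement is connected, because a clipped half-edge either reaches the boundary or contains its owner, which lies on a chord.

Take disjoint copies of these arrangements. For used squares with a common side, join the two copies of each common vertex. Shrinking every square slightly about its center shows that the result is planar.

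Order the used squares column by column, alternately upward and downward. Join consecutive squares by an edge between corners, unless they are already joined. Within a column, these edges pass through unused squares. Between columns, they pass above or below all squares. So planarity is preserved. Finally, attach a leaf $\hat v$ to one copy of each $v\in K$.

Take a spanning tree in each square and one joining edge between consecutive squares. Start the tour of the $i$th square at its entry vertex and split it at its exit vertex into $\alpha_i$ and $\alpha_i'$. Then $\alpha_1\cdots\alpha_q\alpha_q'\cdots\alpha_1'$, with the joining edges inserted, is a traversal. Its positions are prefix sums.

Let $A_v(r)$ consist of $\hat v$ and all copies of vertices on the half-edges of $v$ in $G_r[K]$. The vertices of a half-edge form a path in each square, and these paths are joined across common sides. If the half-edge contains a grid corner, all four squares at that corner are used and their copies of the corner are joined in a cycle. Hence $A_v(r)$ is connected.

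Adjacent points share the midpoint of their edge. Conversely, suppose $A_u(r)$ and $A_v(r)$ intersect. Then both points have an edge, so both are core. They are also within distance $r/2$ of a common point, so they are adjacent.

Each region meets $O(1)$ squares and has $\Lambda^{O(1)}$ versions. Together with the bound on the size of each arrangement, this proves the third property. □

For $Q\in\mathcal Q$ and $u,v\in Q$, write $u\equiv_{Q,r}v$ if no set of at most $k$ points of $P\setminus Q$ separates $u$ from $v$ in $G_r$. This is an equivalence relation on $Q$. By Lemma 2.3,
$$u,v\text{ are $k$-inseparable in }G_r\iff u\equiv_{Q,r}v\text{ for every }Q\in\mathcal Q\text{ containing }u,v.\tag{1}$$

Let $\mathcal N_{Q,r}$ be the network on $H$ with no rigid edges and with the regions $A_v(r)$. The region of $v$ is taken $k+1$ times if $v$ is in $Q$ or is a hub, and once otherwise.

**Lemma 3.9.** *For $u,v\in Q$, we have $u\equiv_{Q,r}v$ if and only if $\widehat{h(u)}$ and $\widehat{h(v)}$ are in the same class of $\mathcal N_{Q,r}$.*

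*Proof.* By Lemma 3.7, $u\not\equiv_{Q,r}v$ exactly when some $S_0\subseteq K_0\setminus Q$ of size at most $k$ separates $h(u)$ from $h(v)$ in $G_r[K]$.

Given such a set, consider the component of $h(u)$ in $G_r[K]-S_0$. Give one color to the union of its regions and the other color to all remaining vertices. Regions of other components are disjoint from this union, so only regions of $S_0$ can be split. This is a cheap cut that separates the two private vertices.

Conversely, given such a cut, let $S_0$ be the set of points whose regions it splits. Then $|S_0|\le k$ and $S_0\subseteq K_0\setminus Q$, so $S_0$ avoids $h(u)$ and $h(v)$. Adjacent points outside $S_0$ have intersecting regions, which must have the same color. Hence $S_0$ separates $h(u)$ from $h(v)$. □

### 3.7. Inseparability and Biconnected Components in DBSCAN

Fix $\delta\in(0,1)$. All networks below are $\rho$-bounded for some $\rho=\Lambda^{O(1)}$. Choose $\gamma=\gamma(\delta)>0$ so small that, for $k,f\le n^\gamma$, Lemma 3.8 applies, $k+1,\rho\le B^{1/10}$, and $H$ has at most $n^2$ vertices. The point set $P$ is as in Section 1.1.

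**Theorem 3.10.** *Let $k,f\le n^\gamma$ and let $r$ be given. In $O(1)$ rounds, with memory $O(n^\delta)$ per machine and $n\Lambda^{O(1)}$ in total, we can compute labels of $\Lambda^{O(1)}$ words that determine which pairs are $k$-inseparable in $G_r$. Within the same bounds we can list the biconnected components of $G_r$.*

*Proof.* Choose $R$ with $R\le r\le2R$, and run Algorithm 2 on all networks $\mathcal N_{Q,r}$ in parallel. The label of $u$ records the class of $\widehat{h(u)}$ for each $Q$ containing $u$. Lemma 3.9 and (1) prove the first statement.

For the second, set $k=1$ and use the network with one copy of each region. For every edge of $G_r[K]$, choose a vertex of $H$ at its midpoint. This vertex lies in the regions of both endpoints. Two edges belong to the same biconnected component exactly when, after the removal of any set of at most one vertex, their surviving endpoints are connected. The two coloring arguments of Lemma 3.9 show that this holds exactly when their midpoints are in the same class. So Algorithm 2 gives the biconnected components of $G_r[K]$.

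As vertex sets, biconnected components (including bridges) are the maximal sets of at least two pairwise 1-inseparable vertices. By Lemma 3.7, two points are 1-inseparable in $G_r$ exactly when their images under $h$ are equal or 1-inseparable in $G_r[K]$. Each hub has a neighbor and is not a cut vertex, so it lies in exactly one biconnected component. The components of $G_r$ are therefore the preimages under $h$ of those of $G_r[K]$, and they can be listed by sorting. □

For the hierarchy, we treat all scales in parallel and join their merge forests.

**Algorithm 5** Inseparability Hierarchy

```
Input: P, k, f
Output: a weighted spanning tree on each nonempty set Q of Lemma 2.3
1: for R = 1/2, 1, 2, 4, ..., up to the diagonal of the bounding box
   of P, in parallel do
2:     Run Algorithm 4 and build H by Lemma 3.8.
3:     Sort the kernel edges with weights in (R, 2R].
4:     for each Q in parallel do
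5:         Form a growing network: start from the network for Q at
           radius R and add the sorted edges one per step, enlarging
           the regions of their endpoints.
6:         Choose one point u of Q from each class at radius R, and
           let U consist of the private vertices of the points h(u).
7:         Run Algorithm 3. Replace each vertex of U by its chosen
           point, and each time by the weight of the edge added then.
8: For each Q, return the union of its forests over all R.
```

**Theorem 3.11.** *Let $k,f\le n^\gamma$ and fix $\epsilon>0$. Algorithm 5 takes $O(1)$ rounds, with memory $O(n^\delta)$ per machine and $n^{1+\epsilon}\Lambda^{O(1)}$ in total. For distinct $u,v\in P$, the value $r_k(u,v)$ is the largest edge weight on the $u$–$v$ paths of the output trees that contain both points.*

*Proof.* Enlarging a region cannot lower the cost of a cut, so classes only merge. Each step replaces at most $2(k+1)$ regions. Thus Line 5 defines a growing network with $n\Lambda^{O(1)}$ steps. There are $O(\log n)$ scales and $\Lambda^{O(1)}$ sets $Q$. Theorems 3.5 and 3.6 give the resource bounds.

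Fix a nonempty $Q$. We claim that the output edges of weight at most $r$ form a forest whose components are the classes of $\equiv_{Q,r}$. At $r=1/2$ the graph has no edges and all classes are singletons. Suppose the claim holds at $R$, and let $r\in(R,2R]$. After the last step of weight at most $r$, the growing network is $\mathcal N_{Q,r}$. By Lemma 3.9, the merge forest up to this step connects exactly those representatives whose classes have merged by radius $r$. This proves the claim by induction over the scales.

At the end of the last scale $G_r$ is complete, so the forest is a spanning tree of $Q$. The largest weight on its $u$–$v$ path is the least $r$ with $u\equiv_{Q,r}v$. At least one $Q$ contains both points, and by (1) the maximum over all such $Q$ is $r_k(u,v)$. □

In particular, the heaviest edge in all the trees gives the exact smallest radius at which $G_r$ is $(k+1)$-connected.

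## 4. Conclusions and Open Problems

For points in the plane, a constant number of rounds determines which pairs can be separated by $k$ vertices of the core graph, at every radius, as long as $k$ and $f$ are at most a small power of $n$. The method represents a nonplanar graph by connected regions of a planar one, and maintains only a traversal of that planar graph.

We leave four questions open:

- Can $k$ exceed the memory of a machine?
- Can the factor $n^\epsilon$ in Theorem 3.11 be removed?
- For $k\ge2$ our output describes pairs. Can the maximal sets of pairwise $k$-inseparable points be listed within the same bounds?
- Can inseparability be decided exactly in $O(1)$ rounds when core status is recomputed after the deletions?

## References

[1] S. Aghamolaei and M. Ghodsi, Density-based clustering in MapReduce with guarantees on parallel time, space, and solution quality, *Trans. Comb.*, **14** no. 3 (2025) 135–156.

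[2] M. Ester, H.-P. Kriegel, J. Sander and X. Xu, A density-based algorithm for discovering clusters in large spatial databases with noise, *KDD*, 1996.

[3] D. W. Matula, Graph theoretic techniques for cluster analysis algorithms, in *Classification and Clustering*, Academic Press, 1977.

[4] R. J. G. B. Campello, D. Moulavi and J. Sander, Density-based clustering based on hierarchical density estimates, *PAKDD*, 2013.

[5] J. Holm and J. Tětek, Massively parallel computation on embedded planar graphs, *SODA*, 2023.

[6] Y.-J. Chang and D. W. Zheng, Fully scalable massively parallel algorithms for embedded planar graphs, *SODA*, 2024. Numbering as in arXiv:2304.07441.

[7] J. Gan, A. Wirth and Z. Zhang, $O(1)$-round MPC algorithms for multi-dimensional grid graph connectivity, Euclidean MST and DBSCAN, *ICDT*, 2025.

[8] A. Andoni, C. Stein and P. Zhong, Log diameter rounds algorithms for 2-vertex and 2-edge connectivity, *ICALP*, 2019.

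[9] L. Gianinazzi and T. Hoefler, Parallel planar subgraph isomorphism and vertex connectivity, *SPAA*, 2020.

[10] P. Chalermsook et al., Vertex sparsification for edge connectivity, *SODA*, 2021.

[11] H. Jiang, S.-E. Huang, T. Saranurak and T. Zhang, Vertex sparsifiers for hyperedge connectivity, *ESA*, 2022. Numbering as in arXiv:2207.04115.

[12] G. N. Frederickson, Fast algorithms for shortest paths in planar graphs, with applications, *SIAM J. Comput.*, **16** (1987) 1004–1022.

[13] H. Gazit, G. L. Miller and S.-H. Teng, Optimal tree contraction in the EREW model, in *Concurrent Computations*, Plenum, 1988.

[14] D. Eppstein, Offline algorithms for dynamic minimum spanning tree problems, *J. Algorithms*, **17** (1994) 237–250.

[15] J. Chuzhoy and S. Khanna, An $O(k^3\log n)$-approximation algorithm for vertex-connectivity survivable network design, *FOCS*, 2009.

[16] R. Izsak and Z. Nutov, A note on labeling schemes for graph connectivity, *Inform. Process. Lett.*, **112** (2012) 39–43.

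[17] M. Dinitz and R. Krauthgamer, Fault-tolerant spanners: better and simpler, *PODC*, 2011.

[18] R. J. Lipton and R. E. Tarjan, Applications of a planar separator theorem, *SIAM J. Comput.*, **9** (1980) 615–627.

[19] M. T. Goodrich, N. Sitchinava and Q. Zhang, Sorting, searching, and simulation in the MapReduce framework, *ISAAC*, 2011.

[20] A. Czumaj, G. Mishra and A. Mukherjee, Streaming graph algorithms in the massively parallel computation model, arXiv:2501.10230.
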